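\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}[defn]{Example}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}

\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\lsin}{\operatorname{sl}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Undecidability of faithfulness violations in vector autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The causal graph of a vector autoregression implies certain Granger noncausalities, and special parameter values may produce more. We ask which of these violations of faithfulness can occur together, and we prove that no algorithm can tell. It is undecidable whether there is a stationary Gaussian vector autoregression with a given causal graph in which given pairs of coordinates are Granger noncausal. This holds for acyclic graphs with at most three parents per node. It is also undecidable whether a list of Granger noncausalities implies another one, so Granger causality in this model class has no effective axiomatization. The coordinates are scalar, the noise terms are independent, and the lag order may be finite or infinite. In contrast, the corresponding questions about conditional independence of scalar Gaussian variables are decidable. The reason is that Granger noncausality can express integer arithmetic. For any recursively enumerable set of positive integers, there are a graph and a list of pairwise noncausalities under which the ratio of two path effects takes exactly the values in that set.
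\end{abstract}

\section{Introduction}

A local independence graph, or Granger causality graph, records which coordinates of a stochastic process directly influence which others. Markov properties turn separation in the graph into noncausality in the process \citep{eichler2007,mogensen2018}. A process that satisfies additional noncausalities is called unfaithful. \citet{mogensen2024} characterizes faithfulness, orders several weaker assumptions, and studies how learning algorithms behave when they fail. That analysis takes an abstract set of independence statements as its input. It leaves open which sets can come from an actual process: which violations of faithfulness can occur together, and which violations force others?

In this paper, we show that these questions have no algorithmic answer for Gaussian vector autoregressions, the standard model class for Granger causality. Section \ref{sec:arith} shows that pairwise noncausalities can encode any Diophantine equation. Section \ref{sec:undec} concludes that the independence models of vector autoregressions cannot be recognized by an algorithm, and that the lag order needed to produce them has no computable bound. Section \ref{sec:rules} proves that the implication problem is undecidable. Appendix \ref{app:partial} allows correlated noise and unobserved processes, and Appendix \ref{app:proofs} contains the proofs.

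\subsection{Granger Causality}

Let $X=(X_t^\alpha)$, $t\in\mathbb Z$, be a time series with real-valued coordinates indexed by a finite set $V$. For $C\subseteq V$, we write $X^C_{<t}$ for the values of the coordinates in $C$ before time $t$. We use the notion of \citet{granger1969} in the form given by \citet{mogensen2024}.

\begin{defn}[Independence model]
The independence model $\I(X)$ is the set of triples $(A,B,C)$ of subsets of $V$ such that $X_t^\beta\indep X_{<t}^A\mid X_{<t}^C$ for all $t$ and all $\beta\in B$.
\end{defn}

We omit the braces around singletons. A triple $(\alpha,\beta,C)$ is \emph{classical} if $\beta\in C$ and $\alpha\notin C$. These are the hypotheses of ordinary Granger causality tests, and our constructions use no other triples outside Appendix \ref{app:partial}. We say that the ordered pair $(\alpha,\beta)$ is \emph{noncausal} if $(\alpha,\beta,\beta)\in\I(X)$.

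\subsection{Vector Autoregressions}

Let $\W$ be the ring of power series in $z$ with real and absolutely summable coefficients. Its elements are functions on the closed unit disc. We let $L$ denote the lag operator.

\begin{defn}[VAR]
A VAR is the stationary solution of
\begin{equation}\label{eq:var}
X_t=\Phi(L)X_t+\varepsilon_t ,
\end{equation}
where $\Phi$ is a matrix over $\W$, $\Phi(0)=0$, and $\det(I-\Phi(z))\neq0$ for $|z|\le1$. The $\varepsilon_t$ are i.i.d.\ centered Gaussian vectors with a diagonal and positive definite covariance matrix. The VAR has order at most $p$ if the entries of $\Phi$ are polynomials of degree at most $p$.
\end{defn}

A VAR may thus have infinite order unless we say otherwise. For $\alpha\ne\beta$, its \emph{causal graph} contains $\alpha\to\beta$ if $\Phi_{\beta\alpha}\neq0$. This is equivalent to $(\alpha,\beta,V\setminus\{\alpha\})\notin\I(X)$ \citep{eichler2007}. Every coordinate may depend on its own past. We leave self-edges out of the graphs, so they play no role in the terms \emph{acyclic} and \emph{parent}. A \emph{root} is a node without parents.

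If the causal graph is acyclic, the \emph{transfer function} of the edge $\alpha\to\beta$ is $\Lambda_{\beta\alpha}=\Phi_{\beta\alpha}/(1-\Phi_{\beta\beta})\in\W$. The \emph{effect} $\Lambda_\pi$ of a directed path $\pi$ is the product of the transfer functions of its edges.

\subsection{Violations of Faithfulness}

A process is \emph{faithful} to a graph if every triple in its independence model is a $\mu$-separation in the graph \citep{mogensen2024}. We will not need the definition of $\mu$-separation. It suffices to know that faithfulness rules out a noncausal pair $(\alpha,\beta)$ whenever the graph contains a path $\alpha\to\dots\to\beta$ or a path $\alpha\leftarrow\dots\leftarrow\gamma\to\dots\to\beta$.

\begin{defn}[Pattern]
A pattern $(\D,N)$ consists of an acyclic directed graph $\D$ and a set $N$ of ordered pairs of distinct nodes. A VAR realizes the pattern if its causal graph equals $\D$ and every pair in $N$ is noncausal.
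\end{defn}

\begin{exmp}\label{ex:two}
Let $X^1$ be white noise, and let
\[
X^2_t=X^1_{t-1}+\varepsilon^2_t,\qquad X^3_t=X^1_{t-2}+\varepsilon^3_t,\qquad X^4_t=X^2_{t-2}-X^3_{t-1}+\varepsilon^4_t .
\]
The pair $(1,4)$ is noncausal because two path effects cancel. The pair $(3,2)$ is noncausal because the common cause reaches $3$ too late to help predict $2$. Both are violations of faithfulness. The first kind is familiar from linear structural equation models, while the second depends on time. Our results come from combining the two kinds.
\end{exmp}

\subsection{Comparison with Random Vectors}

Conditional independence has no finite characterization, either for discrete variables \citep{studeny1992} or for Gaussian variables \citep{sullivant2009}. For scalar Gaussian variables, however, conditional independences are polynomial equations in the covariance matrix. Their consistency and their implications are therefore decidable \citep{tarski1951}. \citet{boege2021} shows that the inference problem is equivalent to the existential theory of the reals, and \citet{uhler2013} use the polynomial description to study faithfulness. For discrete variables with state spaces of unbounded size, the implication problem is undecidable \citep{li2023,kuhne2022}. Those proofs encode word problems for noncommutative structures. In a VAR each coordinate is a single real-valued series and the transfer functions commute, so a different source of undecidability is needed.

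For stochastic processes, sound inference rules are provided by the asymmetric graphoid properties \citep{didelez2006,mogensen2018}. \citet{kinnear2023} relate pairwise Granger causality to the causal graph under restrictions on its topology. We know of no earlier undecidability result for Granger causality in Gaussian models.

\section{Arithmetic of Faithfulness Violations}\label{sec:arith}

For a polynomial $P\in\mathbb Z[x_0,\dots,x_k]$, we let $Q_P$ be the set of values of $x_0$ at the integer zeros of $P$. By the theorem of Davis, Putnam, Robinson, and Matiyasevich, every recursively enumerable set of positive integers has this form, and it is undecidable whether a polynomial has an integer zero \citep{matiyasevich1993}.

\begin{thm}\label{thm:univ}
Assume that $Q_P$ consists of positive integers. From $P$, one can compute a pattern $(\D,N)$ and two directed paths $\pi,\pi'$ in $\D$ with common endpoints such that the following hold.
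\begin{enumerate}
\item[(i)] Every VAR that realizes the pattern satisfies $\Lambda_\pi=q\Lambda_{\pi'}$ for some $q\in Q_P$.
\item[(ii)] For every $q\in Q_P$, there is a VAR of finite order that realizes the pattern and satisfies $\Lambda_\pi=q\Lambda_{\pi'}$.
\end{enumerate}
The graph $\D$ has three roots, every node has at most three parents, and every directed path has at most two edges.
\end{thm}

For example, there is a fixed pattern which forces the effect along one path to be a prime multiple of the effect along another, and every prime occurs. The rest of this section describes the construction.

\subsection{Systems of Equations}

A function on the unit circle is \emph{anticausal} if its Fourier coefficients of positive index vanish. For $a,b\in\W$, we write $a\preceq b$ if $a\bar b$ is anticausal.

\begin{defn}[System]
A system $\Sigma$ consists of a finite set of unknowns, two of which are named $\one$ and $T$, and a finite list of conditions of the forms
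\[
ab=c,\qquad a+b=c,\qquad a\preceq b .
\]
A solution assigns a nonzero element of $\W$ to each unknown such that the conditions hold, $\one$ is the constant $1$, and $T$ is not constant.
\end{defn}

We always include the conditions $h\one=h$, $\one h=h$, and $\one\preceq h$ for every unknown $h$. They do not change the set of solutions.

\subsection{From Systems to Patterns}

The graph of a system has three layers. For a set $M$ of nodes and $J\subseteq\{1,2,3\}$, \emph{adding the check node} $w(M,J)$ means adding a new node $w$ with parent set $M$ and placing the pairs $(o_j,w)$, $j\in J$, in $N$.

\begin{defn}[Pattern of a system]\label{def:pattern}
The pattern $(\D_\Sigma,N_\Sigma)$ is built as follows.
\begin{enumerate}
\item[P0] Start with roots $o_1,o_2,o_3$. For each unknown $h$ and each $ij\in\{12,23,13\}$, add a value node $h^{ij}$ with parents $o_i$ and $o_j$.
\item[P1] For each condition $ab=c$, add the check node $w(\{a^{12},b^{23},c^{13}\},\{1,2,3\})$.
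\item[P2] For each condition $a+b=c$, add a sum node $y$ with parents $o_1,o_2,o_3$, and add the check nodes
\[
w(\{y,a^{13}\},\{1,3\}),\quad w(\{y,b^{23}\},\{2,3\}),\quad w(\{y,\one^{12},c^{13}\},\{1,2,3\}).
\]
\item[P3] Place $(\one^{12},\one^{13})$ in $N_\Sigma$, and also $(h^{13},\one^{23})$ and $(h^{12},\one^{23})$ for each unknown $h$. Include the reverse of each of these pairs.
\item[P4] For each condition $a\preceq b$, place $(b^{13},a^{12})$ in $N_\Sigma$.
\item[P5] Add a node $d$ with the single parent $\one^{12}$, and place $(T^{13},d)$ in $N_\Sigma$.
\end{enumerate}
\end{defn}

The value nodes and sum nodes form the second layer. The check nodes and $d$ form the third. Every pair in $N_\Sigma$ is a violation of faithfulness of one of the two kinds in Example \ref{ex:two}. Steps P0--P2 are a version of the classical von Staudt and Dowling encodings of algebra by linear dependence, which are applied to conditional independence by \citet{boege2021} and \citet{kuhne2022}. Steps P3--P5 use the direction of time.

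We call a subgraph of $\D_\Sigma$ \emph{nondegenerate} if it contains both edges into each value node, the edge from $o_3$ into each sum node, and at least one edge into each node of the third layer.

\begin{lem}\label{lem:encode}
Let $\Sigma$ be a system.
\begin{enumerate}
\item[(i)] Assume that the causal graph of a VAR is a nondegenerate subgraph of $\D_\Sigma$ and that every pair in $N_\Sigma$ is noncausal. Then
\begin{equation}\label{eq:value}
[h]=\frac{\Lambda_{h^{13}o_1}\,\Lambda_{\one^{13}o_3}}{\Lambda_{h^{13}o_3}\,\Lambda_{\one^{13}o_1}}
\end{equation}
belongs to $\W$ for each unknown $h$, and $h\mapsto[h]$ is a solution of $\Sigma$.
\item[(ii)] If $\Sigma$ has a solution with $T=z$, then some VAR realizes $(\D_\Sigma,N_\Sigma)$. If the solution consists of polynomials, the VAR can be chosen to have finite order.
\end{enumerate}
\end{lem}

\subsection{Defining the Integers}

\citet{denef1978} uses multiplication on an elliptic curve to prove that Diophantine equations over $\mathbb R(z)$ are undecidable, and we follow this idea. His equations may contain $z$ as a coefficient. A system cannot single out $z$, since the substitution $z\mapsto z^2$ maps solutions to solutions. We therefore need a statement that holds for an arbitrary nonconstant function $T$. A related difficulty for polynomial rings is treated by \citet{pheidas1999}.

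\begin{lem}\label{lem:integer}
Let $c\in\mathbb R$, and let $T,U,Z$ be rational functions, with $T$ nonconstant, such that
\begin{equation}\label{eq:curve}
1-U^4=(1-T^4)Z^2 .
\end{equation}
Assume that, at every zero of $T$ on the Riemann sphere, $Z=1$ and $(U-cT)/T^3$ is finite. Then $c$ is an integer. Conversely, if $c$ is an odd integer and $T=z$, then such functions $U,Z\in\mathbb R(z)$ exist.
\end{lem}

The relation $\preceq$ allows us to impose the assumptions of this lemma. It can force an element of $\W$ to be rational, and it can force every zero of $T$ into the unit disc, where elements of $\W$ have no poles. This gives the next result.

\begin{lem}\label{lem:dioph}
Assume that $Q_P$ consists of positive integers. From $P$, one can compute a system with unknowns $q$ and $u$ such that, in every solution, $u=-1$ and $q$ is a constant in $Q_P$. Every element of $Q_P$ is the value of $q$ in a solution that consists of polynomials and has $T=z$.
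\end{lem}

\section{Undecidability of Realization}\label{sec:undec}

The \emph{pairwise graph} of a process contains $\alpha\to\beta$ unless the pair $(\alpha,\beta)$ is noncausal.

\begin{thm}\label{thm:undec}
Each of the following problems is undecidable, both for the class of VARs of finite order and for the class of all VARs.
\begin{enumerate}
\item[(i)] Given a pattern, decide whether it is realized in the class.
\item[(ii)] Given two graphs, decide whether they are the causal graph and the pairwise graph of one process in the class.
\item[(iii)] Given a set $\I$ of triples, decide whether $\I=\I(X)$ for some $X$ in the class.
\end{enumerate}
\end{thm}

In particular, no checkable list of conditions characterizes the independence models of VARs. The next proposition shows that the result depends on both the unbounded lag order and the second kind of violation in Example \ref{ex:two}.

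\begin{prop}\label{prop:decidable}
Given a pattern $(\D,N)$ and an integer $p$, it is decidable whether a VAR of order at most $p$ realizes the pattern. If every pair in $N$ starts at a root and the pattern is realized by some VAR, then it is realized by a VAR of order at most $|V|-1$.
\end{prop}

There are finitely many independence models on $n$ nodes. We can therefore define $p(n)$ as the least $p$ such that every VAR of finite order on $n$ nodes has the same independence model as a VAR of order at most $p$.

\begin{cor}\label{cor:order}
No computable function is an upper bound for $p(n)$. Moreover, there is a pattern that is realized by a VAR of infinite order and by no VAR of finite order.
\end{cor}

\subsection{Structure Learning}

With an independence oracle, the CM-algorithm of \citet{mogensen2024} returns the causal graph of a VAR, and the first step of the CS-algorithm of \citet{mogensen2020} returns its pairwise graph. With data, the two outputs may conflict with faithfulness. The cause could be a true violation of faithfulness, or it could be that no VAR has these two graphs, in which case a test is wrong or the model is misspecified. Theorem \ref{thm:undec}(ii) shows that no algorithm recognizes the second situation from the test results unless the lag order is bounded.

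\section{Inference Rules}\label{sec:rules}

A pattern requires every edge of its graph to be present, so it contains many dependence statements. An inference rule, such as an asymmetric graphoid property, has independences as premises and a single independence as its conclusion. Such rules are also undecidable.

\begin{thm}\label{thm:rules}
From an integer polynomial $P$, one can compute a set $V$, a set $\mathcal K$ of classical triples, and a classical triple $\sigma$ such that the following hold.
\begin{enumerate}
\item[(i)] If $P$ has no integer zero, then $\mathcal K\subseteq\I(X)$ implies $\sigma\in\I(X)$ for every VAR $X$.
\item[(ii)] If $P$ has an integer zero, then there is a VAR $X$ of finite order such that $\mathcal K\subseteq\I(X)$ and $\sigma\notin\I(X)$.
\end{enumerate}
Every triple in $\mathcal K$ has the form $(\alpha,\beta,\beta)$ or $(\alpha,\beta,V\setminus\{\alpha\})$.
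\end{thm}

The proof adds a long path with many colliders to $\D_\Sigma$. The conclusion $\sigma$ can fail only if every edge of this path is present, and further pairwise premises then force nondegeneracy.

The polynomials without integer zeros are not recursively enumerable, whereas the implications derivable from a recursively enumerable set of rules are. We obtain the following.

\begin{cor}
No recursively enumerable set of inference rules is sound and complete for Granger noncausality in VARs of finite order. The same holds for the class of all VARs.
\end{cor}

\section{Discussion}

For scalar Gaussian variables, the possible violations of faithfulness are described by real algebraic geometry. For Gaussian time series they involve the arithmetic of the integers, already in acyclic graphs with three layers. The asymmetric graphoid properties therefore cannot be extended to an effective and complete calculus for VARs, and a complete decision procedure needs a restriction such as a bound on the lag order.

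The patterns that we construct are large and require special parameter values, so the results do not say how often faithfulness fails in applications. We do not know whether Theorem \ref{thm:rules} remains true for classical triples when the noise may be correlated. Appendix \ref{app:partial} treats correlated noise using other triples. The corresponding questions for partially observed Ornstein--Uhlenbeck processes are also left open.

\appendix

\section{Partial Observation}\label{app:partial}

We call a process \emph{regular} if it satisfies the definition of a VAR, except that the covariance matrix of $\varepsilon_t$ may be any positive definite matrix. The regular processes are exactly the centered stationary Gaussian processes with absolutely summable autocovariances and a positive definite spectral density \citep{gohberg1958}. The class contains the stable and invertible Gaussian VARMA processes, and it is closed under removing coordinates. It therefore allows arbitrary finite sets of unobserved coordinate processes.

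\begin{thm}\label{thm:partial}
Let $\mathcal C$ be any class of regular processes that contains the VARs of finite order. It is undecidable whether a given set of triples equals $\I(X)$ for some $X\in\mathcal C$.
\end{thm}

\section{Proofs}\label{app:proofs}

For $|z|=1$, we define the cross-spectrum
\[
S_{\beta\alpha}(z)=\sum_{j\in\mathbb Z}E\big(X^\beta_tX^\alpha_{t-j}\big)z^j ,
\]
so that $S_{\alpha\beta}=\overline{S_{\beta\alpha}}$. A coordinate is \emph{white} if $S_{\beta\beta}$ is constant. A \emph{unit filter} is an element $m\in\W$ with $m(0)=1$ and no zeros in the closed disc. We use the following classical facts \citep{katznelson2004}.
\begin{itemize}
\item If a function on the circle has absolutely summable Fourier coefficients and no zeros, then the same is true of its reciprocal. The reciprocal of a unit filter is a unit filter (Wiener).
\item A strictly positive spectral density with absolutely summable Fourier coefficients is a positive multiple of $|m|^2$ for a unit filter $m$ (Wiener--L\'evy). If the density is a trigonometric polynomial, then $m$ is a polynomial (Fej\'er--Riesz).
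\item A nonzero element of $\W$ is nonzero almost everywhere on the circle. In particular, $\W$ is an integral domain.
\end{itemize}

The next lemma collects standard properties of VARs. Part (c) goes back to \citet{sims1972} and \citet{pierce1977}.

\begin{lem}\label{lem:basic}
Let $\D$ be acyclic.
\begin{enumerate}
\item[(a)] The VARs whose causal graph is a subgraph of $\D$ are exactly the processes
\begin{equation}\label{eq:sem}
X^\beta=\sum_{\alpha\in\pa_\D(\beta)}\Lambda_{\beta\alpha}(L)X^\alpha+m_\beta(L)\varepsilon^\beta ,
\end{equation}
where $\Lambda_{\beta\alpha}\in\W$, $\Lambda_{\beta\alpha}(0)=0$, the $m_\beta$ are unit filters, and the $\varepsilon^\beta$ are independent Gaussian white noises with positive variances.
\item[(b)] Let each $\psi_\beta$ be a nonzero real multiple of a unit filter. Replacing every $X^\beta$ by $\psi_\beta(L)X^\beta$ replaces $\Lambda_{\beta\alpha}$ by $\Lambda_{\beta\alpha}\psi_\beta/\psi_\alpha$ and does not change which classical triples hold. In this way, every coordinate can be made white with variance one.
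\item[(c)] If all coordinates are white, then $(\alpha,\beta)$ is noncausal if and only if $S_{\beta\alpha}$ is anticausal. In general, it is noncausal if and only if $S_{\alpha\beta}/S_{\beta\beta}\in\W$.
\item[(d)] For any given transfer functions, the noise terms in \eqref{eq:sem} can be chosen in topological order such that all coordinates are white, the roots have variance one, and each other node has any sufficiently large variance. If the transfer functions are polynomials, then some VAR of finite order has the same transfer functions and the same classical triples as this process.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Acyclicity gives $\det(I-\Phi)=\prod_\beta(1-\Phi_{\beta\beta})$. We pass between \eqref{eq:var} and \eqref{eq:sem} by putting $m_\beta=1/(1-\Phi_{\beta\beta})$.

(b) The formula follows from \eqref{eq:sem}. The filter preserves the $\sigma$-algebra generated by $X^\beta_{<t}$, and it changes $X^\beta_t$ by a nonzero factor and an added function of $X^\beta_{<t}$. This does not affect a triple with $\beta\in C$. To make the coordinates white, choose $\psi_\beta$ with $|\psi_\beta|^2=1/S_{\beta\beta}$.

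(c) If $X^\beta$ is white, then $X^\beta_t$ is independent of $X^\beta_{<t}$. Noncausality then means that $X_t^\beta$ is independent of $(X^\alpha_{<t},X^\beta_{<t})$, that is, uncorrelated with $X^\alpha_{<t}$. This is the first claim. With $\psi$ as in (b), the general condition is that $\psi_\alpha\bar\psi_\beta S_{\alpha\beta}\in\W$. Multiplying by the invertible element $\psi_\beta/\psi_\alpha$ gives the second claim.

(d) Let $f$ be the spectral density of the sum over the parents in \eqref{eq:sem}. Choose a constant $K>\max f$, and let the noise term have spectral density $K-f$. If the transfer functions are polynomials, then by induction each $f$ is a trigonometric polynomial and each $m_\beta$ is a polynomial. Put $m=\prod_\beta m_\beta$ and $Y=m(L)^{-1}X$. Then
\[
(m/m_\beta)(L)\Big(Y^\beta-\sum_\alpha\Lambda_{\beta\alpha}(L)Y^\alpha\Big)=\varepsilon^\beta ,
\]
so $Y$ has finite order. The remaining claims follow from (b).
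\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:encode}]
(i) The ratio \eqref{eq:value} is unchanged by the filtering in Lemma \ref{lem:basic}(b), so we assume that every coordinate is white with variance one. For a node $x$ in the second layer, put $F_{x,j}=\Lambda_{xo_j}$ and $F_x=(F_{x,1},F_{x,2},F_{x,3})$. For distinct nodes $x,x'$ in this layer,
\begin{equation}\label{eq:cross}
S_{xo_j}=F_{x,j},\qquad S_{xx'}=\sum_{j=1}^3F_{x,j}\overline{F_{x',j}} .
\end{equation}

\emph{Check nodes.} For $w=w(M,J)$, we have $S_{wo_j}=\sum_{x\in M}\Lambda_{wx}F_{x,j}$. This is an element of $\W$ that vanishes at $0$. If $j\in J$, it is anticausal and therefore zero. Some $\Lambda_{wx}$ is nonzero. Hence the vectors $F_x$, $x\in M$, restricted to the coordinates in $J$, are linearly dependent over the fraction field of $\W$.

\emph{Products.} Put $\rho(h^{ij})=-F_{h^{ij},i}/F_{h^{ij},j}\neq0$. Then $F_{h^{ij}}$ is a nonzero multiple of $\rho(h^{ij})\mathbf e_i-\mathbf e_j$, where $\mathbf e_1,\mathbf e_2,\mathbf e_3$ is the standard basis. The dependence in P1 says that
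\[
\rho(a^{12})\rho(b^{23})=\rho(c^{13}).
\]
Applying this to $h\one=h$, $\one h=h$, and $\one\one=\one$ shows that $\rho(h^{ij})/\rho(\one^{ij})$ is the same for all three choices of $ij$. For $ij=13$ it equals $[h]$. Each condition $ab=c$ now gives $[a][b]=[c]$. We also have $[\one]=1$ and $[h]\ne0$.

\emph{Sums.} Let $y$ be the sum node of $a+b=c$. Since $F_{y,3}\neq0$, the first two check nodes in P2 show that $F_y$ is a nonzero multiple of $(\rho(a^{13}),\rho(b^{23}),-1)$. Adding $\rho(b^{23})$ times $(\rho(\one^{12}),-1,0)$ to this vector gives $(\rho(a^{13})+\rho(b^{13}),0,-1)$. The third check node therefore gives $\rho(a^{13})+\rho(b^{13})=\rho(c^{13})$, that is, $[a]+[b]=[c]$.

\emph{The relation $\preceq$.} We write $f\propto g$ if $f$ is a nonzero real constant times $g$. If a pair is noncausal in both directions, its cross-spectrum is a real constant. The two nodes of each pair in P3 share exactly one root, so \eqref{eq:cross} gives
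\begin{equation}\label{eq:units}
F_{\one^{12},1}\overline{F_{\one^{13},1}}\propto1,\qquad
F_{h^{13},3}\overline{F_{\one^{23},3}}\propto1,\qquad
F_{h^{12},2}\overline{F_{\one^{23},2}}\propto1
\end{equation}
on the circle. The constants are nonzero because each factor is nonzero almost everywhere. Comparing the last two relations with the case $h=\one$ gives $F_{h^{13},3}\propto F_{\one^{13},3}$ and $F_{h^{12},2}\propto F_{\one^{12},2}$. Consequently,
\[
F_{h^{13},1}\propto[h]F_{\one^{13},1},\qquad F_{h^{12},1}\propto[h]F_{\one^{12},1}.
\]
By the first relation in \eqref{eq:units}, $F_{\one^{13},1}$ has no zeros on the circle. Thus $[h]$ has real and absolutely summable Fourier coefficients, and
\begin{equation}\label{eq:order}
S_{a^{12}b^{13}}\propto[a]\,\overline{[b]} .
\end{equation}
By P4, $[a]\overline{[b]}$ is anticausal for each condition $a\preceq b$. The conditions $\one\preceq h$ show that $[h]\in\W$, and all conditions $a\preceq b$ hold.

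\emph{Nonconstancy.} By \eqref{eq:order}, $S_{dT^{13}}\propto\Lambda_{d\one^{12}}\overline{[T]}$, and this function is anticausal by P5. If $[T]$ were constant, then $\Lambda_{d\one^{12}}$ would be anticausal. It vanishes at $0$, so it would be zero, contrary to nondegeneracy.

(ii) We identify the unknowns with their values. Put $F_{h^{ij}}=z(h\mathbf e_i-\mathbf e_j)$, and put $F_y=z(a,b,-1)$ for the sum node of $a+b=c$. With parents listed as in Definition \ref{def:pattern}, give the check node in P1 the transfer functions $z(b,1,-1)$. Give the three check nodes in P2 the transfer functions $z(1,-1)$, $z(1,-1)$, and $z(1,b,-1)$. Finally, put $\Lambda_{d\one^{12}}=z$. Every edge of $\D_\Sigma$ has a nonzero transfer function.

Choose the noise as in Lemma \ref{lem:basic}(d). Then $S_{wo_j}=0$ for each check node $w(M,J)$ and each $j\in J$. By \eqref{eq:cross}, the cross-spectra in P3 equal $\pm1$, and $S_{a^{12}b^{13}}=a\bar b$. We also have $S_{dT^{13}}=z\bar z=1$. By Lemma \ref{lem:basic}(c), every pair in $N_\Sigma$ is noncausal. The claim about finite order follows from Lemma \ref{lem:basic}(d).
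\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:integer}]
Let $\lsin$ be the lemniscatic sine, the elliptic function with $(\lsin')^2=1-\lsin^4$, $\lsin(0)=0$, and $\lsin'(0)=1$. It is odd, and its real periods are the integer multiples of a number $\tau>0$. For odd $c$, there is an $H\in\mathbb Q(z)$, finite at $0$, such that $\lsin(cv)=\lsin(v)H(\lsin^4v)$ \citep[Section 15.2]{cox2012}.

For the converse statement, put $U=zH(z^4)$ and $Z=U'/c$. Then $U=cz+O(z^5)$ and $Z(0)=1$. Differentiating $\lsin(cv)=U(\lsin v)$ and squaring gives \eqref{eq:curve}.

We turn to the first statement. If $U$ is constant, then the assumption at a zero of $T$ gives $U=0$ and $c=0$. Otherwise, consider the meromorphic differential
\[
\eta=\frac{dU}{Z}-c\,dT
\]
on the Riemann sphere. We show that $\eta=0$ by counting zeros and poles.

At every point, $2\ord(dU)\ge\ord(1-U^4)-1$. This is clear if $U$ is finite and $U^4\ne1$. If $1-U^4$ has a zero of order $j$, then $\ord(dU)=j-1$. If $U$ has a pole of order $j$, then the two orders are $-j-1$ and $-4j$. Equation \eqref{eq:curve} now gives
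\[
2\ord(dU/Z)\ge\ord(1-T^4)-1 .
\]
Orders are integers. Hence $\eta$ is holomorphic wherever $T$ is finite. At a pole of $T$ of order $j$, both $dU/Z$ and $dT$ have order at least $-2j$, and so does $\eta$.

At a zero of $T$ of order $j$, we have $\ord(U-cT)\ge3j$. Also, $Z^2-1=(T^4-U^4)/(1-T^4)$ has order at least $4j$, and so does $Z-1$, since $Z=1$ at the point. Writing
\[
\eta=\frac{d(U-cT)}{Z}+c\Big(\frac1Z-1\Big)dT ,
\]
we find that $\ord\eta\ge3j-1\ge2j$. The function $T$ has equally many zeros and poles, counted with multiplicity. If $\eta$ were nonzero, the sum of its orders would therefore be nonnegative. But this sum is $-2$ for every nonzero meromorphic differential on the sphere. Thus $\eta=0$.

Near each zero of $T$, we have $Z=\sqrt{1-U^4}/\sqrt{1-T^4}$ with the principal square roots. Hence $dU/\sqrt{1-U^4}=c\,dT/\sqrt{1-T^4}$ there. Both $U$ and $T$ vanish at the point, so integration gives $U=G(T)$, where
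\[
G(\xi)=\lsin\big(c\,\lsin^{-1}\xi\big)
\]
and $\lsin^{-1}$ is the local inverse that fixes $0$. The germ $G$ is the same at all zeros of $T$. For small $\xi$, every solution of $T(\zeta)=\xi$ is close to a zero of $T$, and therefore
\[
G(\xi)=\frac1{\deg T}\sum_{T(\zeta)=\xi}U(\zeta),
\]
with multiplicities. The sum is the trace of $U$ from $\mathbb C(z)$ to $\mathbb C(T)$, so it is a rational function of $\xi$. Thus $G$ is rational, and $\lsin(cv)=G(\lsin v)$ for all $v$ by analytic continuation. If $c\neq0$, it follows that $c\tau$ is a real period of $\lsin$. Hence $c\in\mathbb Z$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dioph}]
We first allow arbitrary polynomial equations with integer coefficients. The unknowns are $T,\theta,q$, and $b_i,c_i,f_i,g_i,h_i$ for $0\le i\le k$. They range over $\W$, where $T$ is nonconstant, $\theta\neq0$, and the others may be zero. Put
\[
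U_i=c_iT+\frac{T^3f_i}{1+Th_i},\qquad Z_i=1+\frac{Tg_i}{1+Th_i}.
\]
We impose the equations $1-U_i^4=(1-T^4)Z_i^2$, multiplied by $(1+Th_i)^4$, together with
\begin{gather*}
T\preceq T,\qquad\theta\preceq\theta,\qquad c_i\preceq\one,\qquad f_i\preceq\theta,\qquad g_i\preceq\theta,\qquad h_i\preceq\theta,\\
b_i^2=b_i,\qquad P(c_0+b_0,\dots,c_k+b_k)=0,\qquad q=c_0+b_0 .
\end{gather*}

Assume that these conditions hold. Then each $c_i$ is a real constant and $b_i\in\{0,1\}$. A real-valued anticausal function is constant, so $|T|$ and $|\theta|$ are nonzero constants on the circle. As $T$ and $\theta$ are continuous on the closed disc, they are constant multiples of finite Blaschke products. In particular, they are rational, $T$ has a zero, and all zeros of $T$ on the sphere lie in the open disc.

Let $f\preceq\theta$. On the circle, $f/\theta$ is a constant multiple of $f\bar\theta$. It therefore extends continuously to a holomorphic function outside the disc, including at infinity. Inside the disc it is meromorphic with finitely many poles. By Morera's theorem it is meromorphic on the sphere, so $f$ is rational. Thus $f_i,g_i,h_i$ are rational. They are finite at the zeros of $T$, where $1+Th_i=1$. Lemma \ref{lem:integer} applies to $U_i$ and $Z_i$ and gives $c_i\in\mathbb Z$. It follows that $q\in Q_P$.

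Conversely, let $(x_0,\dots,x_k)$ be an integer zero of $P$. Write $x_i=c_i+b_i$ with $c_i$ odd and $b_i\in\{0,1\}$, put $T=z$, and take $U_i,Z_i$ from Lemma \ref{lem:integer}. The rational functions $(U_i-c_iz)/z^3$ and $(Z_i-1)/z$ are finite at $0$. They can be written with polynomial numerators $f_i,g_i$ and a common polynomial denominator $1+zh_i$. All conditions hold if $\theta$ is a sufficiently high power of $z$.

It remains to turn these conditions into a system, in which all values must be nonzero. Replace each of $b_i,c_i,f_i,g_i,h_i$ by a difference of two new unknowns, and impose its $\preceq$-condition, if it has one, on both. Since $\preceq$ is linear in its left argument, this implies the original condition. In the polynomial solution above, we write each such value $f$ as $(f+K)-K$ for a large constant $K$. All unknowns are then positive at $z=1$.

Next, expand each equation, move terms with negative coefficients to the other side, and add $1$ to both sides. Each side can now be computed from the unknowns and $\one$ by additions and multiplications. Introduce an unknown for each intermediate result, and equate the two final results $a,b$ by the condition $a\one=b$. In the polynomial solution, every intermediate result is positive at $z=1$ and hence nonzero. Finally, add unknowns $u,u'$ with $\one+\one=u'$ and $u+u'=\one$.
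\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
Let $\Sigma$ be the system in Lemma \ref{lem:dioph}. Obtain $(\D,N)$ from $(\D_\Sigma,N_\Sigma)$ by adding the check node $w=w(\{q^{13},u^{13}\},\{3\})$. Let $\pi$ be $o_1\to q^{13}\to w$, and let $\pi'$ be $o_1\to u^{13}\to w$.

Assume that a VAR realizes the pattern. Removing the childless node $w$ leaves a VAR to which Lemma \ref{lem:encode}(i) applies, so $[q]\in Q_P$ and $[u]=-1$. As for the other check nodes,
\[
\Lambda_{wq^{13}}\Lambda_{q^{13}o_3}+\Lambda_{wu^{13}}\Lambda_{u^{13}o_3}=0 .
\]
With \eqref{eq:value}, this gives $\Lambda_\pi/\Lambda_{\pi'}=-[q]/[u]=[q]$.

Conversely, take a polynomial solution with $T=z$ and the desired value of $q$, and take the VAR of finite order constructed in the proof of Lemma \ref{lem:encode}(ii). Add the coordinate $X^w_t=X_{t-1}^{q^{13}}-X_{t-1}^{u^{13}}+\varepsilon^w_t$. The two effects of $o_3$ on $w$ cancel, so $X^w$ is independent of $X^{o_3}$. Moreover, $\Lambda_\pi=qz^2$ and $\Lambda_{\pi'}=z^2$.
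\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:undec}]
Given $P\in\mathbb Z[x_1,\dots,x_k]$, apply Theorem \ref{thm:univ} to $(x_0-1)^2+P^2$. If $P$ has an integer zero, the pattern is realized by a VAR of finite order. Otherwise it is realized by no VAR. This proves (i) for both classes.

Whether a VAR realizes a pattern is determined by its causal and pairwise graphs, and these are determined by its independence model. There are finitely many graphs and sets of triples on a given node set. An algorithm for (ii) or (iii) would therefore solve (i) by enumeration.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:decidable}]
A VAR of order at most $p$ has finitely many real parameters. Stability and equality of the causal graph with $\D$ are first-order conditions on these parameters over the reals. The function $S_{\alpha\beta}/S_{\beta\beta}$ is a ratio $f/g$ of polynomials in $z$ whose coefficients are computable polynomials in the parameters. By Lemma \ref{lem:basic}(c), the pair $(\alpha,\beta)$ is noncausal exactly when $f/g$ has no pole in the closed disc. Equivalently, there is a $K$ such that $|f(z)|^2\le K|g(z)|^2$ whenever $|z|\le1$. This condition is also first-order, and the first claim follows from \citet{tarski1951}.

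If $\alpha$ is a root, Lemma \ref{lem:basic}(b) and (c) show that $(\alpha,\beta)$ is noncausal exactly when the effects of the directed paths from $\alpha$ to $\beta$ sum to zero. Given a realization, choose $z_0\in(0,1)$ at which no transfer function of an edge vanishes. Number the nodes $1,\dots,|V|$ in topological order, and put $\Phi_{\beta\alpha}(z)=\Lambda_{\beta\alpha}(z_0)z^{\beta-\alpha}$ for each edge and $\Phi_{\beta\beta}=0$. This VAR has causal graph $\D$ and order at most $|V|-1$, and the same sums of path effects vanish.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:order}]
A computable bound on $p(n)$, together with Proposition \ref{prop:decidable}, would decide the problem in Theorem \ref{thm:undec}(i) for VARs of finite order.

For the second claim, write the equation $h^2=2+T^3$ as a system $\Sigma$. It has a solution with $T=z$ and $h=(2+z^3)^{1/2}\in\W$, so some VAR realizes $(\D_\Sigma,N_\Sigma)$. In a realization of finite order, $[h]$ and $[T]$ would be rational by \eqref{eq:value}. They would define a nonconstant holomorphic map from the sphere to a curve of genus one, which is impossible.
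\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rules}]
Let $\Sigma$ be the system that Lemma \ref{lem:dioph} assigns to $(x_0-1)^2+P^2$, where $x_0$ is a new variable.

\emph{Construction.} List the nonroot nodes of $\D_\Sigma$ as $v_1,\dots,v_n$. We attach a left and a right \emph{arm} to each $v=v_i$. An arm uses a parent $p$ of $v$ in $\D_\Sigma$, and it consists of three new nodes $r,s,s'$ and the edges
\[
r\to v,\qquad r\to s,\qquad p\to s,\qquad s\to s' .
\]
The two arms of a value node use its two parents. Both arms of a sum node use $o_3$. The arms of a node in the third layer use any one of its parents.

Add roots $\ell_0,\dots,\ell_n$ and a node $\omega$. Add an edge from $\ell_{i-1}$ to the node $s'$ of the left arm of $v_i$, an edge from $\ell_i$ to the node $s'$ of the right arm of $v_i$, and the edge $\ell_n\to\omega$. Call the resulting acyclic graph $\D^+$ and its node set $V$.

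The set $\mathcal K$ contains $(\alpha,\beta,V\setminus\{\alpha\})$ whenever $\alpha\neq\beta$ and $\alpha\to\beta$ is not in $\D^+$. It also states that the pairs in $N_\Sigma$ are noncausal, and that $(s,v)$, $(v,s)$, and $(v,s')$ are noncausal for each arm. Let $C$ consist of the nodes of $\D_\Sigma$, all nodes $s'$, and $\omega$. The conclusion is $\sigma=(\ell_0,\omega,C)$.

\emph{A tridiagonal spectrum.} Let $X$ be a VAR with $\mathcal K\subseteq\I(X)$. Its causal graph is a subgraph of $\D^+$. Define
\[
R^\gamma=X^\gamma-\sum_{\alpha\in\pa_{\D_\Sigma}(\gamma)}\Lambda_{\gamma\alpha}(L)X^\alpha,\qquad
R^{s'}=X^{s'}-(\Lambda_{s's}\Lambda_{sp})(L)X^p,\qquad R^\omega=X^\omega ,
\]
for the nodes $\gamma$ of $\D_\Sigma$ and for each arm. This causal transformation is triangular with unit diagonal, so $R^C$ and $X^C$ have the same past at every time. Consider the sequence of processes
\begin{equation}\label{eq:chain}
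X^{\ell_0},\ R^{s'_{1,\mathrm{left}}},\ R^{v_1},\ R^{s'_{1,\mathrm{right}}},\ \dots,\ R^{s'_{n,\mathrm{left}}},\ R^{v_n},\ R^{s'_{n,\mathrm{right}}},\ R^\omega .
\end{equation}
It is independent of $(R^{o_1},R^{o_2},R^{o_3})$. Two consecutive terms can share only one noise source, which is a root $r$ or $\ell_i$. Other pairs of terms share none. The spectral density matrix of \eqref{eq:chain} is therefore tridiagonal. Its entry between $R^{s'}$ and $R^v$ in an arm is $\Lambda_{s's}\Lambda_{sr}\overline{\Lambda_{vr}}S_{rr}$. Each remaining entry next to the diagonal is the product of $S_{\ell_i\ell_i}$ and the transfer functions out of $\ell_i$, or their conjugates.

\emph{Proof of (i).} Assume that $\mathcal K\subseteq\I(X)$ and $\sigma\notin\I(X)$. We may take all coordinates to be white with variance one.

Suppose that an entry next to the diagonal vanishes identically. Then \eqref{eq:chain} splits into two independent blocks. The conditional distribution of $X^\omega_t$ given the past of $X^{C\cup\{\ell_0\}}$ depends only on the past of the second block, which is a function of the past of $X^C$. This contradicts $\sigma\notin\I(X)$. Hence $\Lambda_{s's}$, $\Lambda_{sr}$, and $\Lambda_{vr}$ are nonzero in every arm.

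The premises for an arm say that $S_{sv}$ is constant and that $S_{s'v}=\Lambda_{s's}S_{sv}$ is anticausal. Since $\Lambda_{s's}$ is nonzero and vanishes at $0$, the constant is zero. Thus
\begin{equation}\label{eq:arm}
0=S_{vs}=\Lambda_{vr}\overline{\Lambda_{sr}}+S_{vp}\overline{\Lambda_{sp}} ,
\end{equation}
and so $S_{vp}\neq0$. If $v$ is in the second layer, this means that the edge $p\to v$ is present. If $v$ is in the third layer, it means that some edge of $\D_\Sigma$ into $v$ is present.

Now restrict $X$ to the nodes of $\D_\Sigma$. Each root $r$ enters only one of the remaining equations, and we absorb it into the noise term of that equation. By Lemma \ref{lem:basic}(a), the restriction is a VAR. Its causal graph is a nondegenerate subgraph of $\D_\Sigma$. By Lemma \ref{lem:encode}(i), $\Sigma$ has a solution, so $P$ has an integer zero.

\emph{Proof of (ii).} Take a polynomial solution of $\Sigma$ with $T=z$, and give the edges of $\D_\Sigma$ the transfer functions from the proof of Lemma \ref{lem:encode}(ii). We choose the other transfer functions and the noise terms layer by layer, making all coordinates white as in Lemma \ref{lem:basic}(d).

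In each arm, $S_{vp}$ is a Laurent polynomial that does not depend on the transfer functions in the arms of $v$. If $v$ is in the second layer, it equals $\Lambda_{vp}\neq0$. If $v$ is in the third layer, it is $\Lambda_{vp}S_{pp}$ plus a term that does not depend on the variances in the second layer. We make it nonzero by choosing those variances large enough. Put
\[
\Lambda_{sp}=z,\qquad\Lambda_{sr}=z^K,\qquad\Lambda_{vr}=-z^{K-1}S_{vp},
\]
where $K$ is so large that $\Lambda_{vr}$ is a polynomial vanishing at $0$. Give every edge into a node $s'$ the transfer function $z$, and put $X^\omega_t=X^{\ell_n}_{t-j}+\varepsilon^\omega_t$ for an integer $j\ge1$.

Equation \eqref{eq:arm} holds, so $S_{sv}=S_{s'v}=0$ in each arm. The cross-spectra of the pairs in $N_\Sigma$ are as before. Hence $\mathcal K\subseteq\I(X)$ for every $j$. We claim that $\sigma\notin\I(X)$ for some $j$.

Put $B_t=X^\omega_{t+j}$ and $C'=C\setminus\{\omega\}$. The joint law of $B$ and the coordinates other than $\omega$ does not depend on $j$. Suppose that $\sigma$ holds for every $j$. Then the projection of $B_0$ on the closed span of $B_{<0}$ and $X^{C'}_{<j}$ is unchanged by adding $X^{\ell_0}_{<j}$. Letting $j\to\infty$, the same holds for the entire processes $X^{C'}$ and $X^{\ell_0}$.

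Let $f_1$ be the partial spectral density of $B$ given $X^{C'}$, and let $f_2$ be that given $X^{C'}$ and $X^{\ell_0}$. These are continuous, and $f_1\ge f_2>0$. By the Szeg\H{o}--Kolmogorov formula, the two prediction error variances are the geometric means of $f_1$ and $f_2$. They are equal, so $f_1=f_2$. The processes $R^{C'}$ and $X^{C'}$ have the same closed span, so this means that the inverse of the spectral density matrix of \eqref{eq:chain} has a vanishing corner entry. For a tridiagonal matrix, that entry is, up to sign, the product of the superdiagonal entries divided by the determinant. Each of these entries is nonzero almost everywhere, which is a contradiction.

This proves the claim. All transfer functions are polynomials, so Lemma \ref{lem:basic}(d) gives a VAR of finite order with the same classical triples.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:partial}]
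Let $\Sigma$ be as in the previous proof. Build its pattern without step P5. Add the check nodes $w(\{o_i\},\{j\})$ for $i\neq j$, and $w(\{h^{ij}\},\{l\})$ for each value node, where $l\notin\{i,j\}$. Call the result $(\D,N)$. Consider the following requirements on a regular process $X$.
\begin{enumerate}
\item For all $\alpha$ and $\beta$, including $\alpha=\beta$, we have $(\alpha,\beta,V\setminus\{\alpha\})\notin\I(X)$ exactly when $\alpha\in\pa_\D(\beta)$.
\item $(\alpha,\beta,\emptyset)\in\I(X)$ for every $(\alpha,\beta)\in N$.
\item $(\one^{13},T^{12},\emptyset)\notin\I(X)$.
\end{enumerate}
Note that $(\alpha,\beta,\emptyset)\in\I(X)$ exactly when $S_{\beta\alpha}$ is anticausal.

Assume that $X$ meets the requirements. Its spectral density is bounded above and below, so the coefficients of a linear predictor are unique. The first requirement therefore says that $\Phi_{\beta\alpha}\neq0$ exactly when $\alpha\in\pa_\D(\beta)$. In particular, $X^{o_j}=\varepsilon^{o_j}$, and we scale the roots to have variance one.

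For a root or a node in the second layer, define $F_{x,j}=S_{xo_j}\in\W$. For a check node $w(M,J)$, the function $S_{wo_j}$ is $\sum_{x\in M}\Phi_{wx}F_{x,j}$ plus a constant. As before, the sum is zero for $j\in J$. The added check nodes show that the roots are uncorrelated and that $F_{h^{ij},l}=0$ for $l\notin\{i,j\}$. If $x$ is in the second layer and $o_j$ is a parent of $x$, then
\[
F_{x,j}=\Phi_{xo_j}+E(\varepsilon^x_t\varepsilon^{o_j}_t)\neq0 .
\]
For $x$ in the second layer, $X^x_t-\sum_jF_{x,j}(L)X^{o_j}_t$ is a fixed linear combination of the entries of $\varepsilon_t$, and it is uncorrelated with the roots. The second formula in \eqref{eq:cross} thus holds up to an added constant.

Added constants do not affect whether a function is anticausal or constant. The steps on products, sums, and $\preceq$ in the proof of Lemma \ref{lem:encode}(i) therefore apply to these vectors $F_x$, with $[h]=\rho(h^{13})/\rho(\one^{13})$. The third requirement shows that $[T]$ is not constant. Hence $\Sigma$ has a solution, and $P$ has an integer zero.

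Conversely, assume that $P$ has an integer zero. Use the polynomial transfer functions from the proof of Lemma \ref{lem:encode}(ii), the transfer function $z$ for each added check node, and independent standard white noise in every equation. This is a VAR of finite order with $\Phi_{\beta\beta}=0$. The cross-spectra of the original pairs are as in that proof, those of the added pairs are zero, and $S_{T^{12}\one^{13}}=z$. All three requirements hold.

Thus some process in $\mathcal C$ meets the requirements exactly when $P$ has an integer zero. The requirements depend only on $\I(X)$, and the result follows by enumeration as in the proof of Theorem \ref{thm:undec}.
\end{proof}

\end{document}
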